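# Reduction of Marginalization to Soft Decoding of Typical Outputs of the Binary Symmetric Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the posterior marginals of any joint probability mass function (PMF) sampled by Boolean formulas of size $s$ can be read, with expected error $\varepsilon$, from the soft decoder of a binary linear code. The input of this decoder is distributed, within $\varepsilon$, as an actual output of a binary symmetric channel (BSC). The code depends on the PMF. Its length, the cost of preparing the input, and the reciprocal of the crossover probability are quasi-polynomial in $s/\varepsilon$. Consequently, quasi-polynomial circuits can approximate the soft decoders of all linear codes on typical outputs of all BSCs if and only if such circuits can invert, on random inputs, all maps computed by small formulas. The crossover probability is chosen by the construction and tends to zero.

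## I. Introduction

Soft decoding is a marginalization problem. Bayramoğlu and Yılmaz [1] proved a converse: a positive joint PMF over a finite field factorizes into soft parity checks, so a decoder of the dual Hamming code can marginalize it. Their code is exponentially long. Moreover, its soft inputs are projections of the PMF, which need not resemble the output of any channel.

The second point matters because a practical decoder is required to work only on the words that its channel is likely to produce. The worst-case hardness results for decoding [2], [3] also use arbitrary received words. It is therefore natural to ask whether decoding *under random noise* is still as general as marginalization.

We prove that it is, for PMFs sampled by small formulas, at quasi-polynomial cost, on a BSC with small crossover probability (Theorem 6). The proof has to overcome two properties of the BSC. Its symmetry shifts every factor by a random vector. The independence of its errors makes factors appear a random number of times, whereas a given PMF needs each of its factors exactly once.

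The hardness of decoding under random noise is a standard cryptographic assumption [4]. The reductions to it that we know, such as [5], start from other specific problems. Theorem 7 derives such hardness, for soft decoding of suitable codes, from any one-way function in $\mathrm{NC}^1$ that resists quasi-polynomial circuits.

The closest earlier results concern randomized encodings. Those of [6] replace a formula by a nonlinear map in which each output bit reads four bits. The additive encodings of [7], [8] replace it by a sum of independent random vectors with specially designed distributions. Here the map is linear and the noise consists of independent, identically distributed bits.

Section II introduces the comparison of channels used throughout. Section III builds randomly shifted factors from parity checks. Section IV aligns these factors and proves the main results.

## II. Realization of One Channel by Another

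Vectors are over $\mathrm{GF}(2)$ unless another field is named. Distances between distributions are in total variation. The following notion is the approximate sufficiency of Le Cam [9].

**Definition 1 (Realization).** Let $V$ and $W$ be channels with the same inputs. Then $W$ *realizes* $V$ with error $\eta$ if there are randomized maps $\mathrm{Sim}$ (the simulator) and $\mathrm{Ext}$ (the extractor) such that, for every input $z$,

- $\mathrm{Sim}(V(z))$ is within $\eta$ of $W(z)$, and
- $\mathrm{Ext}(W(z))$ is within $\eta$ of $V(z)$.

Errors add when realizations are chained or used independently in parallel. A realization remains valid if both channels are fed the same randomized function of a new input, or are accompanied by the same side information.

A randomized map on $\ell$ bits can be tabulated, with rounding error $\eta$, by a circuit of size $2^{O(\ell)}\log(1/\eta)$. Rounding errors can therefore be absorbed into all the bounds below, and we do not display them.

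A *linear scheme* with input $z$ draws uniform auxiliary bits and sends a linear function of $z$ and these bits through $\mathrm{BSC}(p)$. Realization is useful because it preserves a posteriori probabilities.

**Theorem 1.** Let $W$ realize $V$ with error $\eta$. Let $z$ be random, let $\beta$ be one of its bits, and put $f(w)=\Pr\{\beta=1\mid W=w\}$. Then
$$\mathbb E\big(f(\mathrm{Sim}(V))-\Pr\{\beta=1\mid V\}\big)^2\le 2\eta .$$

*Proof.* Let $\Delta$ be the least mean square error in estimating $\beta$ from $V$. Applying the best estimator to $\mathrm{Ext}(W)$ shows that $\mathbb E(\beta-f(W))^2\le\Delta+\eta$. Hence $\mathbb E(\beta-f(\mathrm{Sim}(V)))^2\le\Delta+2\eta$. By orthogonality, the last expectation equals $\Delta$ plus the quantity to be bounded. ∎

## III. Realization of Factors by Parity Checks

**Definition 2 (Look).** Let $\mu$ be a PMF on $\mathrm{GF}(2)^k$. A *look* at $z$ is the vector $z+\nu$, where $\nu\sim\mu$. The *Poisson look channel* of rate $\lambda$ outputs a list of independent looks, whose number is Poisson with mean $\lambda$.

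A look with value $v$ multiplies the posterior of $z$ by the factor $\mu(z+v)$.

*Example 1.* If $\mu$ is uniform on the seven nonzero vectors of $\mathrm{GF}(2)^3$, a look says that $z\ne v$. It is a random 3-SAT clause satisfied by $z$.

This section realizes Poisson look channels by linear schemes. We first show how two looks at the same vector can carry out a computation.

### A. Ports

**Theorem 2.** For all $n,T,t$ there are two randomized encoders, one for senders and one for receivers, with circuits of size $\mathrm{poly}(n,T,t)$ and the following property. Each encoder maps an $n$-bit vector to a *header* and a *body*. Let at most $T$ senders hold $a_1,a_2,\ldots$, let at most $T$ receivers hold $b_1,b_2,\ldots$, and let all of them encode independently. Consider the channel that draws one hidden uniform vector $\varphi$ and outputs all headers and all vectors $\varphi+\text{body}$. It realizes, with error $2^{-t}$, the channel that outputs the matrix $(\langle a_i,b_j\rangle)$.

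The first step of the proof follows the leaky additive encodings of [8]. The second adapts the bounded-collusion method of [10].

*Proof. Step 1.* We construct encoders $E,E'$ such that $E(a)+E'(b)$ realizes $\langle a,b\rangle$, while $E'(b)+E'(b')$ realizes a constant channel.

The basic unit is a *cell*, in which the sender holds bits $c_0,c_1$ and the receiver holds a bit $y$. A cell has two extra bits and four slots of $h+1$ bits, indexed by $(i,\sigma)\in\{0,1\}^2$. Put $C(i,\sigma)=c_i+\sigma$.

- The sender picks a uniform slot $g$ and fills it with uniform bits. It writes $(C(i,\sigma),0^h)$ in every other slot $(i,\sigma)$, and $C(g)$ in the first extra bit.
- The receiver picks a uniform $\sigma$ and writes it in the second extra bit. It writes zeros in slot $(y,\sigma)$ and uniform bits in the other slots.

Consider the sum of the two messages. If $g=(y,\sigma)$, all slots are uniform and the first extra bit is $c_y+\sigma$. Otherwise slot $(y,\sigma)$ holds $(c_y+\sigma,0^h)$ and the other slots are uniform. In that case the first extra bit equals $c_y+\sigma$ with probability $1/3$, because $C$ takes each value twice.

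Thus the sum can be sampled from $c_y$ alone with probability $1/4$, and from $(c_y,y)$ otherwise. Also, $c_y$ can be recovered with error at most $4\cdot2^{-h}$. The sum of two *receiver* messages is independent of their inputs whenever their bits $\sigma$ differ, which has probability $1/2$.

Now the receiver splits each coordinate $b_l$ into $h$ uniform additive shares $b_{lu}$. The sender draws uniform bits $c_{lu}$ with total sum zero. Cell $(l,u)$ is run on $(c_{lu},c_{lu}+a_l)$ and $b_{lu}$.

The values $c_{lu}+a_lb_{lu}$ are uniform subject to having sum $\langle a,b\rangle$, and they are independent of the shares. Except with probability $n(3/4)^h$, simulating the cells does not need all the shares of any coordinate, so the shares it needs are uniform. The same argument applies to $E'(b)+E'(b')$. All errors are exponentially small in $h$.

*Step 2.* Let $\kappa$ be the largest power of two not exceeding $1/(64T^3)$. For a parameter $D$, fix $16D/\kappa^5$ nonzero points in the smallest field of characteristic two that contains so many.

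Sender $i$ draws uniform polynomials $A_{il}$ of degree at most $D$ with $A_{il}(0)=a_{il}$. It also draws $T+D$ uniform polynomials $M_{iu}$ of degree at most $2D$ with $M_{iu}(0)=0$. Receiver $j$ draws polynomials $B_{jl}$ of degree at most $D$ with $B_{jl}(0)=b_{jl}$, and a uniform vector $\psi_j$ of $T+D$ field elements. Put
$$P_{ij}=\sum_l A_{il}B_{jl}+\sum_u\psi_{ju}M_{iu},\qquad\text{so that } P_{ij}(0)=\langle a_i,b_j\rangle .$$

Each sender *joins* each point independently with probability $\kappa^3$, and each receiver with probability $\kappa^2$. A header lists the points joined and, for a receiver, $\psi_j$. A body has one block for each point $\xi$, which is uniform if $\xi$ is not joined. Every bit of $P_{ij}(\xi)$ is a binary inner product between a function of the sender's values at $\xi$ and a function of the receiver's values at $\xi$ and $\psi_j$. The block of a joined point holds the Step 1 encodings for these inner products.

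Call a point *crowded* if it is joined by at least two senders, by at least three receivers, or by a sender and at least two receivers. This has probability at most $2T^3\kappa^6\le\kappa^5/32$. A point is joined by exactly the pair $(i,j)$ with probability at least $\kappa^5/2$. By Chernoff bounds, the following hold except with probability $(T^2+2)e^{-D/6}$:

- at most $D$ points are crowded;
- each pair $(i,j)$ is alone at more than $2D$ points;
- the vectors $\psi_j$ are linearly independent.

Since $\varphi$ is uniform, the output at a point is equivalent to the differences of the blocks of those who joined it. By Step 1, an uncrowded point therefore realizes either one value $P_{ij}(\xi)$ or a constant. The extractor obtains $P_{ij}(0)$ by interpolation.

The values of all the polynomials $A,B,M$ at the crowded points are uniform, whatever the inputs are. Given these values, the $P_{ij}$ are independent and uniform subject to their values at zero and at the crowded points. This follows from the masks $M_{iu}$ and the independence of the $\psi_j$. The simulator samples the headers, the crowded values, the $P_{ij}$, and then the blocks.

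It suffices to take $D=O(t+\log T)$ and then a polynomially large $h$. ∎

Suppose that every bit of $f(a,b)$ is a polynomial with few monomials. Then every bit is an inner product of locally computed vectors. We call one independent copy of Theorem 2 for each bit a *port* for $f$.

### B. Imperfect Looks

**Theorem 3.** Let $\nu=f(\omega)\in\mathrm{GF}(2)^k$, with $\omega$ uniform on $d$ bits. Let $\Lambda\ge32$ and $Q\ge\max(2^k,\Lambda)$ be powers of two, and put $p=\Lambda2^{-d}Q^{-2}$. A linear scheme on $\mathrm{BSC}(p)$ realizes, with error $4\Lambda^2/Q$, the channel that announces one of three statuses:

- *exposed*, with probability $\pi_0$, and then outputs $z$;
- *regular*, with probability $\pi_1$, and then outputs $z+\nu$;
- *erased*, and then outputs nothing.

Here $\pi_0\le\pi_1/\Lambda$, $\pi_1\ge e^{-2\Lambda}$ and $\pi_0+\pi_1\le1/2$. The length and the simulator size are $\mathrm{poly}(2^dQ)$, and $z$ is a linear function of the transmitted word.

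*Proof.* Embed $\mathrm{GF}(2)^k$ linearly in $\mathrm{GF}(Q)$. For each index $\iota=(\ell,r,\omega)$ with $\ell,r\in\mathrm{GF}(Q)$, put
$$v_\iota=(\mathbf 1_\ell,\ r,\ f(\omega)+\ell r),$$
where $\mathbf 1_\ell$ is a unit vector of length $Q$. Draw uniform bits $c_\iota$. Transmit these bits and the vector $(0,0,z)+\sum c_\iota v_\iota$.

The latter vector arrives intact except with probability $3Qp\le3\Lambda/Q$. Let $e_\iota$ be the error on $c_\iota$. The bits $c_\iota+e_\iota$ are uniform and independent of the errors, so the output is equivalent to
$$(0,0,z)+\sum e_\iota v_\iota .$$

Two errors have the same $\ell$ with probability at most $\Lambda^2/Q$. Otherwise the first component lists the values of $\ell$ at which errors occurred.

With no error, the output gives $z$. With one error, it gives a uniform pair $(\ell,r)$ and an independent look $z+f(\omega)$. With two or more errors, $(\sum r,\sum\ell r)$ is uniform on $\mathrm{GF}(Q)^2$, and the output is independent of $z$.

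Finally, $\pi_0=(1-p)^{\Lambda/p}$ and $\pi_1=\Lambda\pi_0/(1-p)$, which give the stated inequalities. ∎

### C. Poisson Looks

Repeating this scheme until a look appears costs about $e^\Lambda$ trials, and it exposes $z$ with probability about $1/\Lambda$. The next theorem makes the exposure exponentially small at a comparable cost. Keeping an output only when many tests pass is an idea familiar from magic state distillation [11].

We use a theorem of Ishai, Sahai and Wagner [12]. A Boolean circuit of size $\sigma$ can be converted into a randomized circuit of size $\mathrm{poly}(\sigma,t)$ that maps uniform additive shares of the input bits to additive shares of the output bits. The joint distribution of any $4t$ wires of the new circuit does not depend on the input.

**Theorem 4.** For all $\sigma,t$ there is a power of two $p\ge2^{-\mathrm{poly}(\sigma,t)}$ with the following property. Let $\mu$ be sampled from uniform bits by a circuit of size at most $\sigma$, and let $0<\lambda\le\sigma$. Then a linear scheme on $\mathrm{BSC}(p)$ realizes the Poisson look channel of rate $\lambda$ with error $(3\sigma+4)2^{-t}$. Its length and simulator size are $2^{\mathrm{poly}(\sigma,t)}$, and its input is a linear function of the transmitted word.

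*Proof. Construction.* Convert the sampler by [12] and feed it uniform shares. Insert copy gates so that each gate has at most two incoming and two outgoing wires. Let $I$ be the number of gates that produce uniform bits. Coordinate $i$ of the sample $\nu$ is the sum of the output wires $w$ with index $i(w)=i$. Any $4t$ wires are independent of $\nu$.

The *state* of a gate consists of its input bits, or of its value if it produces a uniform bit. Give each gate $t+1$ *agents*, each holding an independent uniform state of that gate. Let $m$ be the number of agents. Introduce the following tests:

- for any two agents of one gate, that their states are equal;
- for any two agents at opposite ends of a wire, that they assign it the same value.

One member of each test $\tau$ is its sender and holds a uniform $v_\tau\in\mathrm{GF}(2)^k$. The test has a port, with vector $\varphi_\tau$, whose inputs are only $v_\tau$ and the two compared values. The port outputs $(1,v_\tau)$ if the test passes, and zero otherwise.

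Draw vectors $y_\alpha$ for the agents, vectors $y_\tau$ for the tests, and bits $z_w$ for the output wires, uniformly subject to
$$\sum_\alpha y_\alpha+\sum_\tau y_\tau+\sum_w z_w\mathbf 1_{i(w)}=z. \tag{1}$$

Agent $\alpha$ is implemented by one use of Theorem 3. Its private randomness is $\omega$, and its input and noise are as follows.

| Part of the input | Noise added | Included for |
|---|---|---|
| $y_\alpha$ | $0$ | every agent |
| $z_w$ | the agent's value of $w$ | each output wire of its gate |
| $y_\tau$ | $v_\tau$ | each test in which it is the sender |
| $(0,\varphi_\tau)$ | (header, body) | each of its tests |

Take $\Lambda\ge32m$. We first treat Theorem 3 as exact, and we replace every port between two regular agents by its output.

A trial is *rejected* if an agent is erased or a test between two regular agents fails. Otherwise it is *accepted* if at most $t$ agents are exposed, and *spoiled* if more are exposed. The output shows which case occurred.

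*Rejected trials.* One of the vectors $y_\alpha,y_\tau$ is either missing or covered by a pad that appears nowhere else. By (1), the output is independent of $z$.

*Accepted trials.* Every gate has a regular agent, and the states of the regular agents describe a single evaluation of the circuit. Given the statuses, all $2^I$ evaluations are equally likely. Hence the resulting $\nu$ has law $\mu$.

The extractor sees every $y_\alpha$ and every $z_w+\mathrm{value}(w)$. It also obtains every $y_\tau$. If both members of $\tau$ are regular, the port gives $v_\tau$. If the sender is exposed, $y_\tau$ is visible. If only the receiver is exposed, $\varphi_\tau$ is visible, and the extractor plays the receiver with each of its at most four values. By (1), it obtains $z+\nu$.

Conversely, these extracted quantities are uniform subject to having sum $z+\nu$. The whole output can be sampled from them and from the wires incident with the gates of exposed agents. There are at most $4t$ such wires, so they can be sampled independently of $\nu$. An accepted trial is therefore equivalent to one look.

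*Spoiled trials.* Let $b\le2m$ be the total number of state bits. The probability $\delta$ of acceptance satisfies
$$2^{-m}\ \ge\ \delta\ \ge\ \delta_0:=\pi_1^m2^{I-b}\ \ge\ (e^{-2\Lambda}/4)^m .$$

Fix $j$ exposed agents and let the others be regular. At most $j$ gates have no regular agent, and at most $2j$ wires leave these gates. Proceeding through the circuit in order, we see that at most $2^I4^j$ assignments to the regular agents pass their mutual tests. Each has probability at most $2^{-b}4^j$. A trial is thus spoiled with probability at most
$$\delta_0\sum_{j>t}(16m/\Lambda)^j\le\delta2^{-t}.$$

*Parameters.* The last lower bound on $\delta_0$ does not depend on the port sizes or on $Q$. Choose the port accuracy, then $d$, and then $Q$, so that all errors neglected so far total at most $\delta2^{-t}$. The numbers $\Lambda$, $d$ and $\log Q$ are polynomial in $\sigma,t$. By using upper bounds and padding, we make them depend on $\sigma,t$ only. The idealized trial has an output of polynomial length, so its simulator can be tabulated.

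One trial now realizes, with error $2\delta2^{-t}$, the channel that gives a look with probability $\delta$ and nothing otherwise. Use $\lceil\lambda/\delta\rceil$ independent trials. Their errors total at most $2(\lambda+1)2^{-t}$. The number of looks is within $(\lambda+2)\delta\le(\lambda+2)2^{-t}$ of a Poisson variable with mean $\lambda$. Finally, (1) expresses $z$ linearly in the inputs of the agents. ∎

## IV. A Marginalization Machine on the BSC

A pair $(X,Y)$ with $X=(X_1,\ldots,X_N)$ has *formula size* $s$ if $(X,Y)=(G(U),F(U))$, where $U$ consists of at most $s$ uniform bits and the bits of $F,G$ are computed by Boolean formulas of total size at most $s$.

Fix $0<\varepsilon<1/2$ and put $L=1+\lceil\log_2(s/\varepsilon)\rceil$. Call a quantity *short* if it is $L^{O(1)}$, and *moderate* if it is $2^{L^{O(1)}}$. Theorem 4 provides looks with short samplers at moderate cost. It remains to coordinate many such looks.

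### A. Lanes

A look can depend on a hidden bit $x$ only through a randomly shifted copy $x+o$. We arrange for all looks with the same shift $o$ to share secret data. The shift plays the role of the public wire label in a garbled circuit [13].

**Definition 3 (Lane Experiment).** The input consists of bits $x_e$, indexed by a set of *leaves*. Each *node* $v$ belongs to a leaf $e(v)$ and carries two hidden uniform vectors $w_v^0,w_v^1\in\mathrm{GF}(2)^r$. The vectors $w_v^o$ at the nodes of $e$ form *lane* $o$ of $e$.

A *probe* is specified by nodes $v_1,\ldots,v_k$ with $k\le4$, a rate, a function $g$ of $k$ bits, a mask $y$, and a distribution of matrices $S_1,\ldots,S_k$. The masks are linear functions of further hidden uniform bits.

Each probe produces a Poisson number of *readings* at its rate. A reading draws the matrices and one uniform *label* for each distinct leaf involved. Let $o_i$ be the label of $e(v_i)$. The reading outputs the labels, the matrices, and
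$$y+g(x_{e(v_1)}+o_1,\ldots,x_{e(v_k)}+o_k)+\sum_iS_iw_{v_i}^{o_i}. \tag{2}$$

**Theorem 5.** Consider a lane experiment of moderate size in which $r$, the rates and the matrix samplers are short, and each node lies in at most four probes. Let $1/\eta$ be moderate. A linear scheme on $\mathrm{BSC}(p)$ realizes the experiment with error $\eta$, where the length, the simulator size and $1/p$ are moderate. The bit $x_e$ of every leaf that has a node is a linear function of the transmitted word.

*Proof.* We use two Poisson look channels for each node and one for each probe. As before, we regard each look as an agent whose private randomness generates the noise.

The two channels of node $v$, called $v$ and $v^*$, have a short rate $\lambda'$. Each of their agents has a private uniform bit $b$ and a private uniform $\rho\in\mathrm{GF}(2)^r$. It displays the label $x_{e(v)}+b$. A port between $v$ and $v^*$ computes
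$$(1+b+b^*)(\rho+\rho^*).$$

An agent of a probe has a private uniform bit for each distinct leaf, written $b_i$ for the leaf of $v_i$. It also has private uniform vectors $\rho_1,\ldots,\rho_k$. It displays the labels $x_{e(v_i)}+b_i$, the matrices, and
$$y+g(b_1,\ldots,b_k)+\sum_i\rho_i .$$
A port between $v_i$ and the probe computes $(1+b+b_i)(S_i\rho+\rho_i)$.

The inputs of these channels consist of bits $x_e$, masks, port vectors $\varphi$ and zeros. Their noise has short samplers. Hence Theorem 4 realizes all of them with a common $p$.

Choose $\lambda'$ and then $T$ short and large enough. Except with probability $\eta/3$, both labels occur in every $v$ and $v^*$, and no channel has more than $T$ agents. Theorem 2 then replaces each port by its values on all pairs of agents.

The labels are uniform and independent of $x$. A port gives zero on two agents whose labels for the relevant leaf differ. Define $w_v^o$ to be the vector $\rho$ of the first agent of $v$ with label $o$.

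The port between $v$ and $v^*$ is equivalent to the sums $\rho+w_v^o$ for all the other agents with label $o$. Given these sums, the port outputs of a probe agent are equivalent to the vectors $S_iw_{v_i}^{o_i}+\rho_i$. All these quantities are uniform, mutually independent, and independent of $(x,w,y)$. Adding the latter vectors to the displayed value gives (2).

The output is therefore equivalent to the readings together with independent randomness that is easy to sample. Short accuracy parameters in Theorems 2 and 4 bring the total error to at most $\eta$. ∎

### B. The Main Theorem

For a generator matrix with uniform information bits $m_j$, let $\mathrm{APP}_j(a\mid R)$ be the probability that $m_j=a$ given the BSC output $R$. A *soft decoder* computes these numbers.

**Theorem 6.** There is an absolute constant $c$ with the following property. Let $(X,Y)$ have formula size $s$. Then there exist a crossover probability $p\ge2^{-L^c}$, a generator matrix of a binary code of length at most $2^{L^c}$, and a randomized circuit of size at most $2^{L^c}$. The circuit maps $Y$ to a word $R$, distinct positions $j_1,\ldots,j_N$ and bits $d_1,\ldots,d_N$, such that

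1. $R$ is within $\varepsilon$ of the output of $\mathrm{BSC}(p)$ on a uniform codeword;
2. $\displaystyle\mathbb E\sum_{i=1}^N\big|\mathrm{APP}_{j_i}(1+d_i\mid R)-\Pr\{X_i=1\mid Y\}\big|\le\varepsilon$.

*Proof. Step 1: a local map.* Let $U'$ consist of $N$ new uniform bits and put $D=G(U)+U'$. Then $D$ is uniform and independent of $(X,Y)$, and $X=U'+D$.

By [6], the map $(U,U')\mapsto(Y,D)$ has a perfect randomized encoding of locality four. This is a map $H$ with the following properties.

- Its input $Z$ has $n=\mathrm{poly}(s)$ bits, consisting of $U$, $U'$ and further uniform bits.
- It has $M=\mathrm{poly}(s)$ output bits, each reading at most four input bits.
- For each fixed $(U,U')$, the output $H(Z)$ determines $(Y,D)$, and a polynomial-size circuit samples it from $(Y,D)$ alone.

Our circuit draws $D$ and samples $\hat Y$ in this way. It suffices to deliver the marginals of $Z$ given $H(Z)=\hat Y$. We discard constant outputs and pad the input so that $n=2^h$.

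*Step 2: selecting one leaf for each variable.* Put
$$\delta=\frac{\varepsilon}{16ns},\qquad J=\Big\lceil\frac2\delta\ln\frac1\delta\Big\rceil,\qquad B=J\Big(\frac{16}\delta\Big)^h,\qquad\theta=\frac\delta{4B}.$$
Step 3 will make the leaves *active* independently, with a common probability in $[\theta,4\theta]$.

We define a monotone formula for each dyadic interval of $\{1,\ldots,n\}$. For $\{i\}$, it is an OR of leaves of *type* $i$. For a longer interval, it is an OR of disjoint copies of the AND of the formulas for its two halves. A leaf is true when it is active.

If the inputs of an OR gate are true with probability $q$, give the gate $\lceil\delta/q\rceil$ inputs. By induction, $q\le\delta$ and every OR gate is true with probability in $[\delta/2,2\delta]$. The fan-in is at most $1/\theta$ at the bottom and at most $8/\delta$ elsewhere.

Take $J$ disjoint copies of the formula for the whole interval, and call them *trees*. Together they have at most $B/\theta$ leaves. All trees are false with probability at most $\delta$.

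A *witness* is a minimal set of leaves that satisfies a formula. A witness of a tree contains exactly one leaf of each type. Let $\beta_\ell$ be the probability that a true formula for an interval of length $2^\ell$ has more than one active witness. Conditioning on the first true input of its top gate gives $\beta_0\le2\delta$ and $\beta_\ell\le2\beta_{\ell-1}+2\delta$. Hence the first true tree has a unique active witness, except with probability $4n\delta$.

*Step 3: opening lanes.* Put $K=\lceil2M(B/\theta)^4\rceil$, and choose a moderate $n_0$ with $2(B/\theta)K/\sqrt{n_0}\le\delta$. Let $k_0$ be the largest integer for which $\Pr\{\mathrm{Bin}(n_0,\frac12)\ge k_0\}\ge\theta$. Every atom of this binomial law is at most $n_0^{-1/2}$, so this probability lies in $[\theta,2\theta]$.

We put a Reed–Solomon secret sharing scheme [14] in each lane. Identify $\mathrm{GF}(2)^r$ with a field. Take a linear straight-line program that evaluates a polynomial with $k_0$ coefficients at $n_0+K$ distinct points. Its instructions have the form $w=\gamma w'+w''$ or $w=w'$, and each variable is used at most twice.

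Every leaf has a node for each variable of this program. Each instruction has a probe of a short rate $\lambda$, whose readings give the difference between the two sides of the instruction. The first $n_0$ output nodes have probes of rate $2\ln2$, whose readings give $w_v^o$. The other $K$ output nodes are the *keys*. All these probes have $g=0$ and $y=0$.

Suppose that every instruction is read with both labels. These readings are independent of the coefficient nodes. Each output node then equals an evaluation of a uniform polynomial plus a known offset.

In each lane, each of the $n_0$ evaluations is read independently with probability $1/2$. Call a lane *open* if at least $k_0$ are read, and *closed* if at most $k_0-K$ are read. The keys of an open lane are determined by the readings. The keys of the closed lanes are jointly uniform given the readings.

Declare a leaf active if it has an open lane. This has the probability required in Step 2. Some lane is neither open nor closed with probability at most $\delta$. Some leaf has two open lanes with probability at most $(B/\theta)4\theta^2=\delta$.

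*Step 4: evaluating $H$.* Consider an output bit $g$ of $H$. Let $\tau$ be a set of leaves, one for each variable read by $g$, that is contained in some witness of a tree. At every OR gate above a leaf of $\tau$, keep only the input leading to that leaf. The witnesses of this pruned tree are exactly the witnesses that contain $\tau$.

Draw a uniform bit $y_{g,\tau}$ and share it over the pruned tree by the method of [15]. An OR gate copies its value to its inputs, and an AND gate splits its value into uniform additive shares. The shares at a set of leaves determine $y_{g,\tau}$ if the set satisfies the pruned tree. Otherwise they are independent of it.

For each such $(g,\tau)$, add the following probes of rate $\lambda$, always on unused keys.

- Each leaf of the pruned tree has a *share probe*. Its reading is the share of that leaf plus the first bit of $w_v^o$.
- One *gate probe* uses a key $v_e$ of each $e\in\tau$. A reading draws a uniform $\psi\in\mathrm{GF}(2)^r$ and gives
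$$y_{g,\tau}+g\big((x_e+o_e)_{e\in\tau}\big)+\sum_{e\in\tau}\langle\psi,w_{v_e}^{o_e}\rangle. \tag{3}$$

There are at most $M(B/\theta)^4$ pairs $(g,\tau)$, so $K$ keys per leaf suffice.

The number of probes is moderate and does not depend on $\lambda$ or $r$. A probe of rate $\lambda$ misses some combination of labels with probability at most $16e^{-\lambda/16}$. The vectors $\psi$ of a gate probe are linearly dependent with probability at most $e^\lambda2^{-r}$. Choose a short $\lambda$, and then a short $r$ with $2^r\ge n_0+K$, so that these failures have total probability at most $\delta$.

*Step 5: what the readings reveal.* Let $\Pi$ record the numbers, labels and matrices of all readings. It is independent of $x$. Call $\Pi$ *good* if none of the failures in Steps 2–4 occurs. It fails to be good with probability at most $(4n+4)\delta\le\varepsilon/(2s)$.

Fix a good $\Pi$. Let $e_1,\ldots,e_n$ be the active witness of the first true tree, and let $o_i$ be the label of the open lane of $e_i$. Then $Z=(x_{e_i}+o_i)_i$ is uniform. Different trees use independent variables, so consider this tree alone, and condition on its readings from Step 3.

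A share probe reveals its share at an active leaf. Its value on a closed lane is an independent uniform bit. Thus the share probes reveal exactly the shares of the active leaves.

The gate readings that involve a closed lane are jointly uniform and independent of everything else. Indeed, in any nonempty sum of them, some closed key has a coefficient that is a nonempty sum of the vectors $\psi$ of one probe. This coefficient is nonzero, and that key is used by no other share or gate probe.

Since no leaf has two open lanes, all remaining readings of a gate probe reveal the same bit, namely $y_{g,\tau}$ plus the value of $g$ at the open labels. If $\tau$ is not contained in the active witness, the active leaves do not satisfy the pruned tree. This bit is then uniform and independent of the revealed shares. If $\tau$ is contained in the active witness, $y_{g,\tau}$ is known and the bit yields $g(Z)$.

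Consequently the readings determine $H(Z)$, and their law depends on the bits $x_e$ of this tree only through $H(Z)$. Writing $V$ for the output of the lane experiment, we have
$$\Pr\{x_{e_i}+o_i=1\mid V\}=\Pr\{Z_i=1\mid H(Z)\}. \tag{4}$$

*Step 6: the circuit.* The circuit samples $\Pi$. If $\Pi$ is not good, it runs the experiment on its own uniform $x$ and outputs arbitrary distinct positions and arbitrary bits.

If $\Pi$ is good, it runs all other trees on their own uniform bits. In the first true tree it draws all keys and masks. It then replaces the $g$-term of (3) by the corresponding bit of $\hat Y$ when $\tau$ lies in the active witness and all labels are open, and by zero otherwise. By Step 5, the resulting $V$ has exactly the law of the experiment on uniform $x$, and (4) holds with $H(Z)=\hat Y$.

Apply Theorem 5 with $(B/\theta)\sqrt{2\eta}\le\varepsilon/2$, and output $R=\mathrm{Sim}(V)$. The transmitted words form a linear code. The bits $x_e$ are independent linear functions of the codeword, so they can be chosen among its information bits. Statement 1 follows because $\eta\le\varepsilon$.

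By Theorem 1, the sum over all leaves of $|\mathrm{APP}_e(1\mid R)-\Pr\{x_e=1\mid V\}|$ has expectation at most $\varepsilon/2$. Let $j_i$ be the witness leaf of the variable $U'_i$, and let $d_i$ be $D_i$ plus the label of its open lane. Equation (4) now gives statement 2, since the event that $\Pi$ is not good contributes at most $N\varepsilon/(2s)\le\varepsilon/2$. ∎

### C. Decoding, Marginalization and Inversion

**Theorem 7.** The following statements are equivalent. Each asserts that, for some constant $c$ and all $s,\varepsilon$, the task can be done by randomized circuits of size $2^{L^c}$.

1. For every generator matrix of a binary code of length $s$ and every BSC, compute the APPs from the channel output with expected total error at most $\varepsilon$.
2. For every $(X,Y)$ of formula size $s$, compute the numbers $\Pr\{X_i=1\mid Y\}$ with expected total error at most $\varepsilon$.
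3. For every map $F$ of formula size $s$, find a preimage of $F(U)$ with probability at least $1-\varepsilon$.

*Proof.* Moderate bounds are closed under composition.

*1 implies 2.* Apply Theorem 6 and the assumed decoder, each with accuracy $\varepsilon/(s+2)$. Replacing a true channel output by $R$ increases the expected error on the $N$ selected positions by at most $N\varepsilon/(s+2)$.

*2 implies 1.* Round $p$ to $O(\log(s/\varepsilon))$ binary digits. The information bits and the channel output then have polynomial formula size. Changing a joint law by $\eta$ changes each posterior marginal by at most $4\eta$ in expectation.

*2 implies 3.* For each $k$, compute $\Pr\{U_k=1\mid F(U),U_1,\ldots,U_{k-1}\}$ with expected error $\varepsilon/s$, and sample the bits in turn. This procedure can be coupled with exact posterior sampling so that the two differ with probability at most $\varepsilon$.

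*3 implies 2.* Impagliazzo and Luby [16] consider the map
$$(u,A,j)\mapsto(F(u),A,j,\text{the first $j$ bits of }A(u)),$$
where $A$ is an affine hash function. They show that an inverter for it with failure probability $(\eta/s)^{O(1)}$ yields, with overhead $\mathrm{poly}(s/\eta)$, a sampler whose joint law with $F(U)$ is within $\eta$ of the law of $(U,F(U))$. This map has polynomial formula size. Take $\eta=\varepsilon/(2s)$ and average $G$ over $\mathrm{poly}(s/\varepsilon)$ samples. ∎

In particular, statement 1 is false if some function in $\mathrm{NC}^1$ is one-way against all circuits of quasi-polynomial size.

## V. Conclusion and Future Directions

The equivalence between marginalization and soft decoding found in [1] survives the requirement that the decoder see only typical channel outputs. We have proved this for PMFs of small formula size, with approximation in expectation and with quasi-polynomial overhead.

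The codes are specially constructed and the crossover probability tends to zero. Nothing is claimed about random codes or about recovering the whole codeword. It remains open whether the overhead can be made polynomial, and whether a fixed crossover probability suffices.
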